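\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\eps}{\varepsilon}

\title{A Multipoint Globalization Strategy with Subpolynomial
  Evaluation Complexity for Chains of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We consider minimizing a sum of $m$ convex element functions, each
  of which couples two consecutive blocks of $d$ variables, where $d$
  is fixed. A sweep returns the value and a subgradient of every
  element, each at one point. We give a deterministic multipoint
  strategy that, for Lipschitz elements on a box, reaches relative
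  accuracy $\eps$ in $m^{o(1)}\log^2(1/\eps)$ sweeps. If the elements
  have $L$-Lipschitz gradients and their sum is $\mu$-strongly convex,
  then $(L/\mu)^{o(1)}\log(1/\eps)$ sweeps suffice from any starting
  point, however long the chain. The published bounds known to us for
  these classes are polynomial in $m$, $L/\mu$ or $1/\eps$. The method
  is given the problem constants and works in exact arithmetic.
  Between sweeps it solves linear programs, whose cost is not included
  in these bounds.
\end{abstract}

\noindent\textbf{Keywords:} globalization strategy; partial
separability; evaluation complexity; parallel optimization

\section{Introduction.}
\label{sec:intro}

Far from a solution, line searches and trust regions usually guarantee
about as much progress as a gradient step. \"{O}ztoprak and Birbil
\cite{OB} proposed to do better by building the model from several
trial points, with parallel processors absorbing the additional work.
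They tested their parallel code on separable and chained functions
with up to 125 million variables, and left the use of such structure
to the user. Their steps lie in the span of the observed gradients.
A method of this kind advances by only one link per evaluation on
Nesterov's chained quadratic, and so it needs order $\sqrt{\kappa}$
evaluations at condition number $\kappa$ \cite{Nesterov}. This leaves
open how much a multipoint model can achieve when it is built element
by element.

We study this question for problems of the form
\begin{equation}
\label{eq:prob}
  \min_x \ f(x) = \sum_{i=1}^m f_i(x_{i-1},x_i),
  \qquad x_0,\dots,x_m\in\RR^d,
\end{equation}
where every \emph{element} $f_i:\RR^{2d}\to\RR$ is convex and $d$ is
fixed. Banded sums of convex functions take this form once their
variables are grouped into blocks. A \emph{sweep} returns the value
and a subgradient of each element, at a point chosen separately for
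that element. With one processor per element, a sweep is one parallel
round. Elements of the same parity share no variables, so a sweep also
amounts to two ordinary evaluations of $f$ that report the elements
individually.

We show that the number of sweeps can be made smaller than any power
of the length of the chain. For elements that are Lipschitz on a box,
\[
  \exp\bigl(O_d(\sqrt{\log m\,\log\log m})\bigr)\,\log^2(1/\eps)
\]
sweeps give relative accuracy $\eps$ (Theorem~\ref{thm:main}). If the
elements have $L$-Lipschitz gradients and $f$ is $\mu$-strongly
convex, then
\[
  \exp\bigl(O_d(\sqrt{\log\kappa\,\log\log\kappa})\bigr)\,\log(1/\eps),
  \qquad \kappa=\max\{3,L/\mu\},
\]
sweeps reduce the initial error by the factor $\eps$, independently of
$m$ (Theorem~\ref{thm:smooth}). With Lipschitz gradients alone, the
error decreases faster than any power of the number of sweeps
(Corollary~\ref{cor:convex}). Nothing is assumed about second
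derivatives. The method does need the problem constants, and it needs
convexity of each element. In particular, the nonconvex test problems
of \cite{OB} are not covered.

Exploiting structure is a classical way of saving evaluations. A
banded Hessian can be estimated from a few gradient differences
\cite{CPR,PT}, and Griewank and Toint \cite{GT} introduced separate
quasi-Newton models for the elements. These models describe $f$ near
one point. Chen, Toint and Wang \cite{CTW} show that a regularization
method can use partial separability while keeping its usual order of
complexity. For convex functions with a sparse and Lipschitz
continuous Hessian, the results of Mokhtari and Patitucci \cite{MP}
give $O(\eps^{-1/3})$ gradient evaluations at fixed bandwidth. For
univariate elements under linear constraints, Hochbaum and
Shanthikumar \cite{HS} use piecewise linear models on successively
finer grids.

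The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye
\cite{DJLPY}. They minimize a general sum of $m$ convex Lipschitz
elements of bounded dimension with $O(m\log(m/\eps))$ element
evaluations, made one after another. They also note that an
interior-point method needs $\widetilde O(\sqrt m)$ iterations, each of
which queries all elements. On chains, our method has $m^{o(1)}$ rounds
and $m^{1+o(1)}$ element evaluations at the same time, up to the factor
$\log^2(1/\eps)$. Dual dynamic programming \cite{PP} is designed for
chains, but it passes through the stages in order, and its iteration
bound in \cite{Lan} grows like $\eps^{-d}$. Without structure, parallel
evaluations give little help in high dimension \cite{Nem,DG}.

Our trial points are chosen by comparing pairs of primal--dual
solutions that are still compatible with the data. The duality gap of
such a pair, accumulated along the chain, is a bilinear form of rank
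at most $d+2$. The new ingredient is a dichotomy. On a shorter piece
of the chain, either the size of this form drops in proportion, or its
rank can be lowered at a polynomial cost in the reduction factor. The
second case can occur only $d+2$ times in a sequence of nested pieces.
The other ingredients are known: inner and outer polyhedral models
\cite{BY}, the center-of-gravity method \cite{Levin,Newman},
barycentric spanners \cite{AK}, rank-one reduction \cite{CFG}, and
overlapping subspace corrections \cite{TX}.

Section~\ref{sec:algo} develops the strategy and proves the bound for
Lipschitz elements. Section~\ref{sec:smooth} treats smooth elements,
and Section~\ref{sec:imp} describes the work done between sweeps.
Section~\ref{sec:conc} lists some open questions. Three auxiliary
proofs are collected in Appendix~\ref{app:proofs}.

\section{Proposed Globalization Strategy.}
\label{sec:algo}

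Let $Q=[-1,1]^d$, and let $f^*$ be the minimum of $f$ over $Q^{m+1}$.
After shifting and scaling, we may assume that
\begin{equation}
\label{eq:normal}
  f_i(0)=0, \qquad \|g\|_1\le 1
  \quad\mbox{for all } g\in\partial f_i(z),\ z\in Q^2 .
\end{equation}
We also take $m\ge3$, adding zero elements if necessary. The points at
which $f_i$ has been evaluated are its \emph{trial points}. All of them
lie in $Q^2$, and the first one is the origin. Constants in
$O_d(\cdot)$ depend only on $d$.

The method keeps track of the primal--dual solutions that the trial
points have not ruled out. A \emph{candidate} consists of points
$x_i\in Q$, numbers $c_i$ and affine functions $\pi_i:\RR^d\to\RR$, for
$i=0,\dots,m$, such that
\begin{equation}
\label{eq:cand}
  c_0=0,\quad |c_i-c_{i-1}|\le1,\quad \pi_0\equiv0,\quad
  \pi_m\equiv c_m,\quad |\pi_i|\le m+2 \mbox{ on } Q.
\end{equation}
Here $c_i$ stands for the cost of the first $i$ elements, and $\pi_i$
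for a lower bound on that cost as a function of $x_i$. A trial point
$z=(y,y')$ of element $i$, with returned subgradient $g$, gives two
cuts:
\begin{align}
  c_i-c_{i-1} &\ge f_i(z)+g\tr\bigl((x_{i-1},x_i)-z\bigr),
  \label{eq:pcut}\\
  \pi_i(y')-\pi_{i-1}(y) &\le f_i(z). \label{eq:dcut}
\end{align}
A candidate is \emph{admissible} if it satisfies all cuts collected so
far. Identifying each $\pi_i$ with its coefficients, we see that the
admissible candidates form a polytope, which shrinks as the method
proceeds.

The trial points $z^1,z^2,\dots$ of element $i$ also give the upper
estimate
\[
  \bar f_i(z)=\min\Bigl\{\sum_j\lambda_jf_i(z^j)
   +\Bigl\|z-\sum_j\lambda_jz^j\Bigr\|_\infty :\
   \lambda\ge0,\ \sum_j\lambda_j=1\Bigr\}.
\]
We write $\bar f(x)=\sum_i\bar f_i(x_{i-1},x_i)$, and $\bar f^*$ for
its minimum over $Q^{m+1}$. By convex duality, the optimal values of
both $f$ and $\bar f$ are represented among the admissible candidates.
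The proof is in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:adm}
At any stage, $f\le\bar f$ on $Q^{m+1}$. There is an admissible
candidate with $c_m=f^*$, and there is one with $c_m=\bar f^*$.
\end{lemma}

We denote candidates by $a$ and $b$, and mark their components by
superscripts. Testing the primal part of $b$ against the dual part of
$a$ gives the accumulated gap and its increments,
\[
  \Gamma_i(a,b)=c_i^b-\pi_i^a(x_i^b),\qquad
  \delta_i(a,b)=\Gamma_i(a,b)-\Gamma_{i-1}(a,b).
\]
If $a$ and $b$ satisfied the cuts of every point of $Q^2$, then
$\delta_i(a,b)$ would be nonnegative. A negative increment therefore
shows that element $i$ has not been examined closely enough. For an
interval $I$ of element indices, we define the \emph{conflict}
\[
  E_I(a,b)=\sum_{i\in I}\max\{0,-\delta_i(a,b)\}.
\]
It is enough to make the conflict small.

\begin{lemma}
\label{lem:gap}
Suppose that $E_{\{1,\dots,m\}}(a,b)\le\eta$ for all admissible $a,b$.
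Then $|\Gamma_i(a,b)|\le2\eta$ for all $i$ and all admissible $a,b$.
Moreover, every minimizer $\bar x$ of $\bar f$ over $Q^{m+1}$ satisfies
$f(\bar x)\le f^*+\eta$.
\end{lemma}

\begin{proof}
Since $\Gamma_0=0$, we have
$-\eta\le\Gamma_i(a,b)\le\Gamma_m(a,b)+\eta$. Also,
\[
  \Gamma_m(a,b)=c_m^b-c_m^a=-\Gamma_m(b,a)\le\eta .
\]
This proves the first claim. Applied to the two candidates of
Lemma~\ref{lem:adm}, the last inequality gives
$f(\bar x)\le\bar f^*\le f^*+\eta$.
\end{proof}

Algorithm~\ref{alg:outline} shows the outer iterations. Each of them
starts from a bound $|\Gamma_i|\le\sigma$ on all admissible pairs, and
halves it by Lemma~\ref{lem:gap}. The initial bound follows from
\eqref{eq:cand}.

\begin{algorithm}[ht]
  \KwIn{$\eps\in(0,1/2]$}
  Evaluate every element at the origin, and set $\sigma=2m+2$\;
  \While{$\sigma>\eps$}{
    Add trial points until $E_{\{1,\dots,m\}}\le\sigma/4$ on all
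    admissible pairs (Algorithm~\ref{alg:refine})\;
    $\sigma=\sigma/2$\;
  }
  \Return a minimizer of $\bar f$ over $Q^{m+1}$\;
  \caption{Outline}
  \label{alg:outline}
\end{algorithm}

\subsection{Single Element.}
\label{sec:single}

We first reduce the conflict at one element, using two known facts.
\begin{itemize}
\item[(F1)] Every nonempty compact set $S\subset\RR^D$ contains at most
  $D$ points such that each point of $S$ is a linear combination of
  them with coefficients in $[-2,2]$. Such a \emph{spanner} can be
  found by $O_D(1)$ linear optimizations over $S$ \cite{AK}.
\item[(F2)] Let $\varphi$ be a convex function on a polytope $P$ of
  dimension $k\ge1$. After $j$ evaluations of $\varphi$ and a
  subgradient, the best point of the center-of-gravity method has
  error at most $(1-1/e)^{j/k}(\max_P\varphi-\min_P\varphi)$
  \cite{Levin,Newman}; see \cite[Theorem 2.1]{Bubeck}.
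\end{itemize}
A spanner supplies coordinates adapted to a given set of candidates.
We lay a grid in these coordinates and search each cell by (F2). This
gives the next lemma, whose proof is in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:single}
Let $A$ be a polytope of candidates with $|\delta_i|\le v$ on
$A\times A$, and let $0<\tau\le v$. With
$O_d\bigl((v/\tau)^{2d+2}\log(2+1/\tau)\bigr)$ evaluations of $f_i$, we
can ensure that $\delta_i(a,b)\ge-\tau$ for all $a,b\in A$ that remain
admissible.
\end{lemma}

Using this lemma directly at every element, with $v=2\sigma$ and
$\tau=\sigma/(4m)$, would cost order $m^{2d+2}$ sweeps. The tolerance
$\tau$ has to be small because the conflicts add up. We therefore look
for a few subsets of candidates on which $v$ is almost as small.

\subsection{General Chain.}
\label{sec:chain}

The \emph{nodes} of an interval $I=\{l+1,\dots,l'\}$ of elements are
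the indices $l,\dots,l'$. Let $A$ be a polytope of candidates. A
\emph{gap model of rank $r$ and size $\sigma$} on $(I,A)$ has two
parts. For every node $i$ there is a form
$\Phi_i(a,b)=p_i(a)\tr q_i(b)$, where $p_i$ and $q_i$ are affine maps
into $\RR^r$. For every $i\in I$ there is a nonnegative, convex,
piecewise linear function $u_i$. Writing $u_J=\sum_{i\in J}u_i$ and
$\Delta_i=\Phi_i-\Phi_{i-1}$, we require for all $a,b\in A$ that
\begin{equation}
\label{eq:model}
  |\Phi_i(a,b)|\le\sigma,\qquad
  |\delta_i(a,b)-\Delta_i(a,b)|\le u_i(a)+u_i(b),\qquad
  u_I(a)\le\sigma .
\end{equation}
Rank zero means that all $\Phi_i$ vanish. At the start of an outer
iteration, $\Phi_i=\Gamma_i$ and $u_i=0$ form a gap model of rank $d+2$
and size $\sigma$ on the whole chain and the admissible polytope.
Indeed,
\[
  \Gamma_i(a,b)=\bigl(1,-\nabla\pi_i^a,-\pi_i^a(0)\bigr)\tr
  \bigl(c_i^b,x_i^b,1\bigr).
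\]

The error bound in \eqref{eq:model} involves $a$ and $b$ separately.
Hence we can make it small on a subinterval by restricting the set of
candidates. If the conflict is small there as well, then $\Phi_i(a,b)$
is almost nondecreasing in $i$. A pair at which the form is large and
positive then keeps this property at all later nodes, and can serve as
a common pivot for eliminating one dimension. Lemma~\ref{lem:split}
makes this precise. From now on, $M\ge2$ is an integer and
$\beta=16(d+2)^2$.

\begin{lemma}
\label{lem:split}
Consider a gap model of rank $r\le d+2$ and size $\sigma$ on $(J,A)$,
where $A$ is nonempty. Suppose that $u_J\le\sigma/M$ on $A$ and
$E_J\le\sigma/M$ on $A\times A$. Without any evaluations, we can
partition $J$ into at most two single elements and at most three
intervals $J'$, and construct on each $(J',A)$ a gap model with either
\begin{enumerate}
\item[(i)] rank $r$ and size $\beta\sigma/M$, or
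\item[(ii)] rank $r-1$ and size $11M^2\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every pair in $A\times A$, \eqref{eq:model} shows that the negative
parts of the increments $\Delta_i$, $i\in J$, sum to at most
$3\sigma/M$. Hence
\begin{equation}
\label{eq:mono}
  \Phi_j\ge\Phi_i-\frac{3\sigma}{M}\quad(i\le j),
  \qquad
  \sum_{i\in J}|\Delta_i|\le2\sigma+\frac{6\sigma}{M}\le5\sigma .
\end{equation}
At each node $i$, we take spanners of $p_i(A)$ and $q_i(A)$ and compare
all pairs of their members. This gives $a_i,b_i\in A$ with
\[
  \max_{A\times A}|\Phi_i|\le4r^2\,|\Phi_i(a_i,b_i)| .
\]
If $\Phi_i$ vanishes on $A\times A$, any pair will do. Call node $i$
\emph{low} if $\Phi_i(a_i,b_i)\le-4\sigma/M$, and \emph{high} if
$\Phi_i(a_i,b_i)\ge4\sigma/M$.

We divide the nodes into three consecutive groups, some of which may
be empty. The left group consists of all nodes up to and including the
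last low node. Among the remaining nodes, the right group consists of
all nodes from the first high one onward. The rest form the middle
group. The elements with both nodes in a given group form an interval
$J'$, and at most two elements join different groups.

No node of the middle group is low or high. Therefore
$|\Phi_i|\le16r^2\sigma/M\le\beta\sigma/M$ there. Keeping $\Phi_i$ and
$u_i$ gives case (i).

For the left group, let $(a^*,b^*)$ be the pair chosen at its last
node. For the right group, take the pair chosen at its first node. In
either case \eqref{eq:mono} gives $|\Phi_i(a^*,b^*)|\ge\sigma/M$ at
every node of the group. In particular, $r\ge1$. On this group, define
\begin{equation}
\label{eq:pivot}
  \Psi_i(a,b)=\frac{\Phi_i(a,b^*)\,\Phi_i(a^*,b)}{\Phi_i(a^*,b^*)},
  \qquad \Phi_i'=\Phi_i-\Psi_i .
\end{equation}
Then
\[
  \Phi_i'(a,b)=p_i(a)\tr
  \Bigl(\mathrm{Id}-\frac{q_i(b^*)\,p_i(a^*)\tr}{p_i(a^*)\tr q_i(b^*)}\Bigr)
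  q_i(b).
\]
The matrix in parentheses annihilates the nonzero vector $q_i(b^*)$,
so it factors through $\RR^{r-1}$. Also, $|\Phi_i'|\le(1+M)\sigma$.
Changing the three factors of $\Psi_i$ one at a time, we obtain
\[
  |\Psi_i(a,b)-\Psi_{i-1}(a,b)|\le
  M|\Delta_i(a,b^*)|+M|\Delta_i(a^*,b)|+M^2|\Delta_i(a^*,b^*)| .
\]
Thus the second condition in \eqref{eq:model} holds for $\Phi'$ with
\begin{equation}
\label{eq:newu}
  u_i'(a)=u_i(a)+M|\Delta_i(a,b^*)|+M|\Delta_i(a^*,a)|
          +M^2|\Delta_i(a^*,b^*)| .
\end{equation}
This function is nonnegative, convex and piecewise linear. By
\eqref{eq:mono},
\[
  u'_{J'}(a)\le\sigma/M+10M\sigma+5M^2\sigma\le11M^2\sigma
  \qquad\mbox{for all } a\in A .
\]
This gives case (ii).
\end{proof}

The conditions \eqref{eq:model} refer only to the fixed set $A$. The
new gap model thus stays valid even if later cuts exclude $a^*$ or
$b^*$.

Lemma~\ref{lem:split} assumes that the conflict on $J$ is already
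small. We obtain this from the two halves of $J$. Joining them at most
doubles the conflict, and a recursive call then restores the previous
bound.

The \emph{halving tree} of an interval is formed by repeatedly
splitting intervals into two parts whose lengths differ by at most
one. Its intervals with two or more elements occupy at most
$\Lambda=\lceil\log_2m\rceil$ levels, and the intervals on one level
are disjoint. Algorithm~\ref{alg:refine} works upward through this
tree.

\begin{algorithm}[ht]
  \KwIn{$I$; $A$; a gap model of size $\sigma$ on $(I,A)$; a target
    $\eta\in(0,\sigma]$}
  $\tau=\eta/(20\Lambda M)$\;
  For every $i\in I$, apply Lemma~\ref{lem:single} to $A$ with
  $v=4\sigma$ and tolerance $\tau$ \quad(Parallel)\;
  \For{each level of the halving tree of $I$, starting with the
    deepest}{
    \For{each $J$ on this level with $2\le|J|\le|I|/M$
      \quad\textup{(Parallel)}}{
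      $A_J=\{a\in A: a \mbox{ is admissible and } u_J(a)\le\sigma/M\}$\;
      \If{$A_J\neq\emptyset$}{
        Apply Lemma~\ref{lem:split} to $(J,A_J)$\;
        For each resulting interval $J'$, call Refine on $(J',A_J)$
        with its new gap model and target $\tau$ \quad(Parallel)\;
      }
    }
  }
  \caption{Refine}
  \label{alg:refine}
\end{algorithm}

\begin{lemma}
\label{lem:refine}
For a gap model of rank at most $d+2$, Algorithm~\ref{alg:refine} is
well defined. When it ends, $E_I(a,b)\le\eta$ for all admissible
$a,b\in A$.
\end{lemma}

\begin{proof}
We use induction on $|I|$. A bound that holds on all admissible pairs
continues to hold when cuts are added, including cuts from concurrent
calls. By \eqref{eq:model}, $|\delta_i|\le4\sigma$ on $A\times A$. So
after the applications of Lemma~\ref{lem:single},
\begin{equation}
\label{eq:leaf}
  E_{\{i\}}(a,b)\le\tau
  \quad\mbox{for all } i\in I \mbox{ and all admissible } a,b\in A .
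\end{equation}

We claim that, once an interval $J$ has been processed,
\begin{equation}
\label{eq:claim}
  E_J(a,b)\le5\tau
  \quad\mbox{for all admissible } a,b\in A
  \mbox{ with } u_J(a),u_J(b)\le\sigma/M .
\end{equation}
If $A_J$ is empty, there is nothing to prove. Otherwise, each half of
$J$ is a single element or has been processed before. Since the $u_i$
are nonnegative, \eqref{eq:leaf} and \eqref{eq:claim} for the halves
give $E_J\le10\tau\le\sigma/M$ on $A_J\times A_J$. Hence
Lemma~\ref{lem:split} applies.

The new gap models have size at least $\tau$, and their intervals are
shorter than $I$. By induction, each of the at most three calls leaves
a conflict of at most $\tau$ on its interval. The at most two
remaining elements are covered by \eqref{eq:leaf}. This proves
\eqref{eq:claim}.

Now fix $a,b\in A$ that are admissible at the end. Call an interval $J$
of the tree \emph{heavy} if $|J|\ge2$ and at least one of
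\[
  |J|>|I|/M,\qquad u_J(a)>\sigma/M,\qquad u_J(b)>\sigma/M
\]
holds. As $u_I(a),u_I(b)\le\sigma$, each level has fewer than $3M$
heavy intervals. Starting from $I$ and splitting heavy intervals until
none remains, we partition $I$ into at most $1+3M\Lambda\le4M\Lambda$
pieces. Each piece satisfies \eqref{eq:leaf} or \eqref{eq:claim}.
Therefore $E_I(a,b)\le20M\Lambda\tau=\eta$.
\end{proof}

It remains to count the sweeps. The cost of Lemma~\ref{lem:single} is
governed by the ratio $\sigma/\eta$. In case (i) of
Lemma~\ref{lem:split}, the factor $M$ cancels from this ratio.

\begin{theorem}
\label{thm:main}
For every $d$ there is a constant $C_d$ with the following property.
Let $m\ge3$, $\eps\in(0,1/2]$, $R,G>0$ and a point $x^0$ be given.
Suppose that the elements in \eqref{eq:prob} are convex, and that on
the box $X=\{x:\|x-x^0\|_\infty\le R\}$ their subgradients satisfy
$\|g\|_1\le G$. Then Algorithm~\ref{alg:outline}, applied to the
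normalized problem, finds $\bar x\in X$ with
$f(\bar x)\le\min_Xf+\eps GR$ in at most
\[
  \exp\bigl(C_d\sqrt{\log m\,\log\log m}\bigr)\,\log^2(1/\eps)
\]
sweeps, when $M=\lceil\exp\sqrt{\log m\,\log\log m}\,\rceil$.
\end{theorem}

\begin{proof}
Shifting, and dividing the variables by $R$ and the elements by $GR$,
gives \eqref{eq:normal}. Each outer iteration calls Refine on the whole
chain and the admissible polytope, with $\Phi_i=\Gamma_i$, $u_i=0$ and
$\eta=\sigma/4$. By Lemmas~\ref{lem:refine} and~\ref{lem:gap}, the
bound $|\Gamma_i|\le\sigma$ is maintained, and the returned point has
error at most $\eps$. There are $O(\log(m/\eps))$ outer iterations.

Consider one of them. Each recursive call divides the length of the
interval by at least $M$, so the depth of any call is at most
$h=\lfloor\log m/\log M\rfloor$. The target is divided by $20\Lambda M$
at each call. Hence the ratio $\sigma/\eta$, which starts at $4$, is
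multiplied by
\[
  20\beta\Lambda \quad\mbox{in case (i)},\qquad
  220\Lambda M^3\le20\beta\Lambda M^3 \quad\mbox{in case (ii)}.
\]
Case (ii) lowers the rank, so it occurs at most $d+2$ times in a
sequence of nested calls. Consequently, every application of
Lemma~\ref{lem:single} has
\[
  \frac v\tau=80\Lambda M\,\frac\sigma\eta
  \le K:=(20\beta\Lambda)^{h+1}M^{3d+7},
  \qquad
  \tau\ge\frac{\eps}{4(20\Lambda M)^{h+1}} .
\]
Our choice of $M$ gives $h\le\sqrt{\log m/\log\log m}$. Therefore
\[
  \log K=O_d\bigl(\sqrt{\log m\,\log\log m}\bigr),\qquad
  \log(2+1/\tau)=O(\log(m/\eps)),
\]
and each application uses at most $N_0=O_d(K^{2d+2}\log(m/\eps))$
evaluations.

Within one call, the applications of Lemma~\ref{lem:single} involve
different elements and can share their sweeps. The same is true of the
recursive calls made on one level of the tree. If $T_j$ is the largest
number of sweeps used by a call at depth $j$, then
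\[
  T_j\le N_0+\Lambda T_{j+1},\qquad T_{h+1}=0 .
\]
Thus $T_0\le(1+\Lambda)^hN_0\le KN_0$, and the total number of sweeps is
$O_d(K^{2d+3}\log^2(m/\eps))$. The powers of $\log m$ are absorbed in
the exponential factor.
\end{proof}

The chain need not be visible in the original formulation. For an
ordered sum of $m$ elements, say that a variable is \emph{open at $i$}
if it occurs in some element $i'\le i$ and in some element $i''\ge i$.
The number of open variables is bounded for banded sums, for their
periodic versions, and after adding a bounded number of variables
shared by all elements. In graph terms, these are the patterns of
bounded pathwidth. The reduction to \eqref{eq:prob} is given in
Appendix~\ref{app:proofs}.

\begin{corollary}
\label{cor:path}
The sweep bound of Theorem~\ref{thm:main}, with a larger $C_d$, holds
for every sum of $m\ge3$ convex elements that satisfy the same
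subgradient bound and are given in an order in which at most $d$
variables are open at each index.
\end{corollary}

\subsection{Relationship with Quasi-Newton Updates.}

Formula \eqref{eq:pivot} is Wedderburn's rank-one reduction \cite{CFG}.
The same operation, $H\mapsto H-Hyy\tr H/(y\tr Hy)$, is the first half
of the inverse DFP update, to which \"{O}ztoprak and Birbil relate
their step \cite{OB}. There it acts on an estimate of curvature, and a
second term restores the rank. Here it acts on the gap between
candidates, and the removed term is moved into the error bound
\eqref{eq:newu}. This is affordable because one pivot serves a whole
interval, along which the removed term has bounded variation. The
bounded variation comes from convexity, which explains why no
continuity of curvature is needed.

\section{Smooth Objective Functions.}
\label{sec:smooth}

We now return to the unconstrained problem and remove the dependence on
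$m$. Under strong convexity, it is enough to optimize over windows of
length $O(\kappa)$, using two families of windows that are shifted
against each other. This is a standard subspace correction argument
\cite{TX}. Norms in this section are Euclidean.

\begin{theorem}
\label{thm:smooth}
Suppose that the elements in \eqref{eq:prob} are convex with
$L$-Lipschitz gradients, and that $f$ is $\mu$-strongly convex, where
$L$ and $\mu$ are given. Let $\kappa=\max\{3,L/\mu\}$ and
$\eps\in(0,1/2]$. From any starting point $x^0$, a deterministic method
finds $x$ with $f(x)-\min f\le\eps\,(f(x^0)-\min f)$ in at most
\[
  \exp\bigl(O_d(\sqrt{\log\kappa\,\log\log\kappa})\bigr)\,\log(1/\eps)
\]
sweeps. The bound does not depend on $m$.
\end{theorem}

\begin{proof}
Let $x$ be the current point and $x^*$ the minimizer. Put $s=x^*-x$ and
$D=f(x)-f(x^*)$, so that $\|s\|^2\le2D/\mu$. We show how to reduce $D$
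by the factor $7/8$.

Let $\ell=\lceil16\kappa\rceil$. Let $V_1$ be the space of steps whose
blocks vanish at all indices in $2\ell\ZZ$, and define $V_2$ likewise
with $\ell+2\ell\ZZ$. With $\theta_i=\mathrm{dist}(i,2\ell\ZZ)/\ell$,
the steps $s^1_i=\theta_is_i$ and $s^2_i=(1-\theta_i)s_i$ belong to
$V_1$ and $V_2$, respectively. For a fixed element $i$, write
\[
  z=(x_{i-1},x_i),\quad w=(s_{i-1},s_i),\quad \theta=\theta_{i-1},\quad
  \xi=\bigl(0,(\theta_i-\theta_{i-1})s_i\bigr).
\]
Then $\|\xi\|\le\|w\|/\ell$. Smoothness and then convexity give
\begin{align*}
  &f_i(z+\theta w+\xi)+f_i(z+(1-\theta)w-\xi)\\
  &\qquad\le f_i(z+\theta w)+f_i(z+(1-\theta)w)+L\|w\|\|\xi\|+L\|\xi\|^2\\
  &\qquad\le f_i(z)+f_i(z+w)+2L\|w\|^2/\ell .
\end{align*}
Each block occurs in at most two elements. Summing over $i$, we get
\[
  f(x+s^1)+f(x+s^2)\le f(x)+f(x^*)+8\kappa D/\ell\le2f(x)-D/2 .
\]
So one of $V_1$ and $V_2$ contains a step that decreases $f$ by at
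least $D/4$. It suffices to obtain half of the best possible decrease
in each space, and to keep the better result.

Minimization over either space splits into independent windows. They
have at most $2\ell$ elements each and share no element, so they can
share their sweeps. Let $F$ be the objective of one window as a
function of its free blocks, and let $g=\nabla F(0)$. If $g=0$, the
window is already optimal. Otherwise, since $F$ is $\mu$-strongly
convex with $2L$-Lipschitz gradient, its minimizer has norm at most
$\rho=\|g\|/\mu$, and
\[
  F(0)-\min F\ge\frac{\|g\|^2}{4L}\ge\frac{L\rho^2}{4\kappa^2}.
\]

Subtract from each element of the window its tangent plane at the
current point. Then add the linear term of $F$ in each free block to
one element containing that block. This writes $F-F(0)$ in the form
\eqref{eq:prob}, with any fixed end block treated as a dummy variable.
As $\|g\|\le2L\rho$, the new elements have subgradient bound
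$G=O_d(L\rho)$ on the box of radius $\rho$. Theorem~\ref{thm:main},
with $O(\kappa)$ elements and relative accuracy of order $\kappa^{-2}$,
therefore gives error at most $L\rho^2/(8\kappa^2)$. This is at most
half of the available decrease, and it takes
$\exp(O_d(\sqrt{\log\kappa\,\log\log\kappa}))$ sweeps. Repeating
$O(\log(1/\eps))$ times completes the proof.
\end{proof}

\begin{corollary}
\label{cor:convex}
Suppose that the elements in \eqref{eq:prob} are convex with
$L$-Lipschitz gradients, and that $f$ has a minimizer within distance
$R$ of $x^0$, where $L$ and $R$ are given. For fixed $d$, a point with
$f(x)-\min f\le\eps LR^2$ can be found in $(1/\eps)^{o(1)}$ sweeps as
$\eps\to0$, uniformly in $m$.
\end{corollary}

\begin{proof}
Add $\frac12\eps L\|x-x^0\|^2$ to $f$, assigning the term of each block
to one element containing it. This raises the minimum by at most
$\eps LR^2/2$. The new problem has condition number $1+1/\eps$, and its
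initial error is at most $f(x^0)-\min f\le LR^2$. Apply
Theorem~\ref{thm:smooth} with the factor $\eps/2$.
\end{proof}

Hence, for every fixed $p$, a budget of $N$ sweeps gives error
$O_{d,p}(LR^2/N^p)$ on this class. For methods whose steps lie in the
span of the observed gradients, the best worst-case order on the same
class is $LR^2/N^2$ \cite{Nesterov}.

\section{Parallel Implementation.}
\label{sec:imp}

The evaluations in Algorithm~\ref{alg:refine} take place only inside
Lemma~\ref{lem:single}. Once the spanner of an element is known, its
processor can search the grid cells without further communication.

The coordination between sweeps consists of linear programs. Each set
$A$ is defined by \eqref{eq:cand}, by the cuts available when it was
formed, and by at most $h$ constraints of the form
$u_J(a)\le\mbox{constant}$. By \eqref{eq:newu}, each $u_i$ is a sum of
at most $3(d+2)$ absolute values of affine functions. So, after $N$
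sweeps, linear optimization over $A$ is a linear program with $O_d(m)$
variables and $O_d(mN)$ constraints.

An element takes part in at most $(1+\Lambda)^h$ calls per outer
iteration, and each call computes $O(\Lambda)$ spanners per element. By
(F1), Algorithm~\ref{alg:outline} therefore solves
$m^{1+o(1)}\log(1/\eps)$ such programs. Minimizing $\bar f$ is one more
linear program, with $O_d(mN)$ variables. The centers of gravity are
needed only for explicit polytopes of dimension at most $2d+1$.

These counts assume exact arithmetic. Our subpolynomial bounds concern
the sweeps, and not the parallel time for solving the linear programs.
The constants are large, and we make no claim about practical
performance.

\section{Conclusion and Future Research.}
\label{sec:conc}

On chains of convex elements with blocks of fixed size, a model built
from many trial points needs only subpolynomially many sweeps, even
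from a remote starting point. This holds in terms of the length of the
chain for Lipschitz elements, and in terms of the condition number for
smooth and strongly convex problems. The reason is that the duality gap
along a chain has low rank and is nearly monotone.

We do not know whether the factor
$\exp(O_d(\sqrt{\log m\,\log\log m}))$ can be replaced by a power of
$\log m$. It is also natural to ask about trees, where one pivot no
longer serves all branches. Finally, a convex function with a banded
Hessian need not come with convex elements that can be evaluated
separately. Our proof does not apply to that weaker form of access.

\appendix

\section{Omitted Proofs.}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
The function $\bar f_i$ is convex and $1$-Lipschitz in the maximum norm
on $\RR^{2d}$. Convexity of $f_i$ and \eqref{eq:normal} give
$f_i\le\bar f_i$ on $Q^2$, with equality at the trial points. Thus both
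choices $\tilde f_i=f_i$ and $\tilde f_i=\bar f_i$ satisfy
\eqref{eq:normal}, are at least $f_i$ on $Q^2$, and agree with $f_i$ at
the trial points. We construct a candidate for either choice.

Let $x$ minimize $\sum_i\tilde f_i(x_{i-1},x_i)$ over $Q^{m+1}$. By the
optimality conditions, there are
$(g_i^-,g_i^+)\in\partial\tilde f_i(x_{i-1},x_i)$ such that, with
$g_0^+=g_{m+1}^-=0$,
\begin{equation}
\label{eq:kkt}
  (g_i^++g_{i+1}^-)\tr(y-x_i)\ge0
  \qquad\mbox{for all } y\in Q,\ 0\le i\le m .
\end{equation}
Set $c_0=0$, $\pi_0\equiv0$, and, for $1\le i\le m$,
\[
  c_i=\sum_{j\le i}\tilde f_j(x_{j-1},x_j),\qquad
  \pi_i(y)=c_i-(g_{i+1}^-)\tr(y-x_i).
\]
Then \eqref{eq:cand} holds, and $c_m$ is the optimal value. The cuts
\eqref{eq:pcut} hold because $\tilde f_i\ge f_i$ on $Q^2$. For
$y,y'\in Q$, we have
\[
  \pi_i(y')\le c_i+(g_i^+)\tr(y'-x_i),\qquad
  -\pi_{i-1}(y)\le-c_{i-1}+(g_i^-)\tr(y-x_{i-1}).
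\]
The first inequality is \eqref{eq:kkt}. The second is an equality for
$i\ge2$, and for $i=1$ it is \eqref{eq:kkt} at index $0$. Adding them
and using convexity gives
$\pi_i(y')-\pi_{i-1}(y)\le\tilde f_i(y,y')$. At a trial point, this is
\eqref{eq:dcut}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
We may assume that $A$ is nonempty. Let $D=2d+2$ and
$B=[-1,1]^{2d+1}\times\{1\}$. For $a,b\in A$, define
\[
  Y(b)=(x_{i-1}^b,\,x_i^b,\,c_i^b-c_{i-1}^b,\,1)\in B,\qquad
  L_a(y,y',\gamma,1)=\gamma-\pi_i^a(y')+\pi_{i-1}^a(y).
\]
The function $L_a$ extends to a linear form on $\RR^D$, and
$L_a(Y(b))=\delta_i(a,b)$. Let $Y^1,\dots,Y^k$ be a spanner of $Y(A)$.
Then $|L_a(Y^j)|\le v$ for all $a\in A$ and all $j$.

Divide $[-2,2]^k$ into at most $\lceil8Dv/\tau\rceil^D$ closed cubes of
side at most $\tau/(2Dv)$. A \emph{cell} is the image of one cube under
$\lambda\mapsto\sum_j\lambda_jY^j$, intersected with $B$. The cells
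cover $Y(A)$. On each cell, every $L_a$ with $a\in A$ varies by at most
$\tau/2$.

On each nonempty cell $P$, we apply the center-of-gravity method to
\[
  \varphi(y,y',\gamma,1)=f_i(y,y')-\gamma
\]
for $j=O_d(\log(2+1/\tau))$ steps, where $j\ge1$ is chosen so that
$4(1-1/e)^{j/D}\le\tau/2$. If $P$ is a point, one evaluation suffices.
Let $\hat Y$ be the best point found in $P$.

Let $\underline\varphi$ be obtained from $\varphi$ by replacing $f_i$
with the maximum of its tangent planes at all trial points. This
function is convex, and its values on $B$ differ by at most $4$. It has
the same values as $\varphi$ at the queried points and admits the same
subgradients there. The run is therefore also a valid run on
$\underline\varphi$, and (F2) gives
\[
  \varphi(\hat Y)=\underline\varphi(\hat Y)
  \le\min_P\underline\varphi+\tau/2 .
\]

Now let $a,b\in A$ remain admissible, and take a cell $P$ containing
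$Y(b)$. The cuts \eqref{eq:pcut} give $\underline\varphi(Y(b))\le0$, and
hence $\varphi(\hat Y)\le\tau/2$. The cut \eqref{eq:dcut} at the trial
point of $\hat Y$ gives $L_a(\hat Y)\ge-\varphi(\hat Y)\ge-\tau/2$.
Therefore
\[
  \delta_i(a,b)=L_a(Y(b))\ge L_a(\hat Y)-\tau/2\ge-\tau . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
Normalize so that $G=R=1$ and the box is centered at the origin. Let
block $x_i$ hold a copy of every variable open at $i$, padded with
dummy variables, and let $x_0$ be a dummy block. Define
\[
  \tilde f_i(x_{i-1},x_i)=f_i(x_i)+m\sum_j|x_{i,j}-x_{i-1,j}|,
\]
where $j$ runs over the variables open at both $i-1$ and $i$. These
elements are convex with subgradient bound $1+2md$, and one sweep of
the original elements evaluates them. Taking equal copies shows that
the minimum of their sum is at most the original minimum.

Conversely, given blocks $x$, let $y$ consist of the first copy of each
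variable, and let $S$ be the sum of all differences
$|x_{i,j}-x_{i-1,j}|$ above. Every copy is within $S$ of the
corresponding entry of $y$. Hence
\[
  \sum_if_i(y)\le\sum_if_i(x_i)+mS=\sum_i\tilde f_i(x_{i-1},x_i).
\]
It remains to apply Theorem~\ref{thm:main} with relative accuracy
$\eps/(1+2md)$.
\end{proof}

\end{document}
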